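\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\gl}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\newcommand{\sg}{\mathrm{sg}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\numberwithin{equation}{section}

\begin{document}

\title{Degenerate elliptic inequalities and stable attainability\\ of nonsmooth targets for symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a smooth symmetric control system in $\R^n$ and a closed target with compact boundary, on which no regularity is imposed. For every $k$ we introduce a second order degenerate elliptic inequality, tested on the boundary of the target in the viscosity sense. We prove that it allows one to reach the target from a small distance $d$ in time $Cd^{1/k}$, with a bounded number of switches. These inequalities are also necessary if attainability has to survive perturbations of the vector fields. The target is small time locally attainable for all smooth symmetric systems that are $C^1$ close to the given one if and only if the inequality with $k=2$ holds. Hence a minimum time function whose continuity is stable in $C^1$ is locally $1/2$-H\"older continuous. Stability in $C^r$ implies the H\"older exponent $(r+1)^{1-n}$. If the system and its first $r-1$ derived systems have constant rank, we characterize stability in $C^r$ and obtain the sharp exponent $2^{-r}$. For affine systems with a drift we prove a sufficient condition of order two.
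\end{abstract}

\bigskip\noindent\emph{2020 Mathematics Subject Classification:} Primary 93B05; Secondary 49L25, 35D40, 93B35.

\section{Introduction}

We are concerned with the symmetric control system
\begin{equation}\label{eqsys}
\dot x_t=\sigma(x_t)a_t,\qquad x_0\in\R^n,\quad a_t\in\R^m,\quad |a_t|\leq1,
\end{equation}
where the columns $\sigma_1,\dots,\sigma_m$ of $\sigma$ are smooth vector fields. The target $\TT\subset\R^n$ is any closed set with nonempty compact boundary. We write $d(x)$ for the distance from $\TT$, and $T(x)$ for the minimum time needed to steer $x$ to $\TT$ with a measurable control. The target is small time locally attainable (STLA) at $y\in\partial\TT$ if $T(x)\to0$ as $x\to y$. We call it \emph{attainable} if it is STLA at every boundary point. In this case $T$ is continuous in its domain, and an estimate
\begin{equation}\label{eqholder}
T(x)\leq C\,d(x)^{1/k}\qquad\mbox{for $d(x)$ small}
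\end{equation}
makes it locally $1/k$-H\"older continuous there, see \cite[Chapter IV]{bcd} and \cite[Lemma 3.5]{bfs}. Since $T$ solves the degenerate eikonal equation $|{}^t\sigma\nabla T|=1$, these are also the basic questions about the Dirichlet problem for that equation in an arbitrary bounded open set.

For $k=1$ the picture is complete. Estimate (\ref{eqholder}) holds if and only if the Petrov condition $|{}^t\sigma(y)p|\geq c>0$ is satisfied by all unit proximal normals $p$ to the target, see Veliov \cite{ve}. No regularity of $\TT$ is involved, and nothing has to be checked at points without a normal.

For $k=2$ and a smooth target $\{u\leq0\}$, Soravia \cite{so} proposed a degenerate elliptic inequality for $u$ as the counterpart of the Petrov condition. For system (\ref{eqsys}) it says that, where all the fields are tangent to the boundary, the matrix $(\sigma_i\sigma_ju)_{i,j}$ fails to be symmetric and positive semidefinite. This is necessary and sufficient for the exponent $1/2$, see \cite{so,bfs}. Two questions arise. Does this inequality, read in the viscosity sense, govern nonsmooth targets as the Petrov condition does? And what replaces it at higher order?

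We answer both questions. Let $\sigma_\beta$ denote the iterated Lie brackets of the $\sigma_i$, and $|\beta|$ their length. Let $Y(x)$ be the matrix whose columns are the brackets of length at most $k/2$, and put $Y_a(x)=Y(x)a$. For a unit vector $p$ and a symmetric matrix $X$ define
\begin{equation}\label{eqG}
G_k(x,p,X)=\max_{|\beta|\leq k}|p\cdot\sigma_\beta(x)|
+\min_{V}\Big\{|V-Y(x)|+\max_{|a|\leq1}\big(-XVa\cdot Va-p\cdot DY_a\,Y_a(x)\big)\Big\},
\end{equation}
where $V$ runs over the matrices of the same size as $Y$ with columns orthogonal to $p$. For $k=1$ the second term is absent. Our condition is that, for some $c>0$,
\begin{equation}\label{eqP}
\begin{array}{c}
G_k(y,\nabla\phi(y),D^2\phi(y))\geq c\quad\mbox{whenever $\phi\in C^2$, $|\nabla\phi(y)|=1$}\\[2pt]
\mbox{and the restriction of $\phi$ to $\TT$ has a local maximum at $y$.}
\end{array}\tag{$P_k$}
\end{equation}
Thus $(P_1)$ is the Petrov condition. For a smooth boundary $(P_2)$ is the condition of \cite{so}, and for a point $(P_k)$ is H\"ormander's condition of step $k$. In general $(P_k)$ asks that either a bracket of length at most $k$ be transversal to the target, or a combination of brackets of length at most $k/2$ bend into it. The operator is of second order for every $k$.

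Our first result, Theorem \ref{thmsuff}, is that $(P_k)$ implies (\ref{eqholder}). The target is reached exactly, with a number of switches depending only on $m$ and $k$.

For $k=2$ the converse fails on nonsmooth targets, and Example \ref{exnolocal} shows that another inequality on the normals would not repair it. What $(P_k)$ does characterize is attainability that is insensitive to small errors in the model. We say that $\TT$ is \emph{$C^r$-stably attainable} if it is attainable for every smooth symmetric system $\tilde\sigma$ that is close enough to $\sigma$ in the $C^r$ norm. This is a qualitative property: no rate and no uniformity in $\tilde\sigma$ are requested. Our main results, Theorems \ref{thmC1} and \ref{thmCr}, are the following.
\begin{itemize}
\item The target is $C^1$-stably attainable if and only if $(P_2)$ holds. So $C^1$-stable continuity of $T$ improves by itself to $1/2$-H\"older continuity, in every dimension and with no rank assumption.
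\item It is $C^r$-stably attainable for some $r$ if and only if $(P_k)$ holds for some $k$. One can take $k=(r+1)^{n-1}$. Thus stable continuity is always H\"older continuity, and it is decided by second order information on the target.
\item If $\sigma$ and its first $r-1$ derived systems have constant rank, then $C^r$-stable attainability is equivalent to $(P_2)$ for the last of them. The H\"older exponent is then $2^{-r}$, and this is sharp.
\end{itemize}
Symmetric systems are the natural setting for these equivalences, because stability under arbitrary perturbations of a drift already forces the Petrov condition (Remark \ref{remdrift}). Sufficiency for $k=2$ does extend to affine systems, provided the drift can be compensated on the boundary by controls in a smaller ball (Theorem \ref{thmaffine}).

We now recall earlier work. The first order theory is due, among others, to Petrov \cite{pe}, Bardi and Falcone \cite{bf} and Veliov \cite{ve}. Second order conditions for a point go back to Liverovskii \cite{li}. Higher order sufficient conditions for closed targets were given by Krastanov and Quincampoix \cite{kq}, and by Marigonda, Rigo and Le \cite{ma,mari,lm}, who exploit curvature through positive reach or semiconcavity estimates for the distance. Soravia \cite{so2} obtains sufficient conditions of any order for manifolds from iterated Hamiltonians. The first term in (\ref{eqG}) is, up to sign, the degree-$k$ Hamiltonian of Motta and Rampazzo \cite{mr}; for its use in H\"older estimates see \cite{acs,bfs}. The necessary conditions of order two in \cite{bfs,so} concern smooth boundaries. We know of no earlier necessary and sufficient condition beyond the first order for general closed targets. Stability of global controllability under perturbations was proved by Sussmann \cite{su}; the small time property studied here behaves differently.

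Some of our tools are borrowed. Second order normals to closed sets come from stochastic viability, see Bardi and Jensen \cite{bj}. Approximation by free nilpotent groups is due to Rothschild and Stein \cite{rs}, see also \cite{nsw}. Variational arguments for higher order openness were developed by Frankowska \cite{fr}. The link between a regularity estimate and the size of the perturbations that destroy it is well known at first order, see Dontchev, Lewis and Rockafellar \cite{dlr}.

Throughout, smooth vector fields are $C^\infty$ and bounded with all their derivatives. This is no restriction, since only a neighborhood of $\partial\TT$ matters. We write $\|\cdot\|_r$ for the $C^r$ norm on $\R^n$, $\exp(Z)$ for the time one flow of $Z$, $Z\phi=Z\cdot\nabla\phi$, and $[Z,W]=DW\,Z-DZ\,W$. For a matrix $V$, the symbols $|V|$, ${}^tV$ and $V^+$ denote its operator norm, transpose and Moore--Penrose inverse. The orthogonal projection onto $p^\perp$ is $\Pi_p$.

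Section 2 collects properties of $G_k$ and the expansions of trajectories that we need. Section 3 proves sufficiency and Section 4 necessity. Section 5 deals with affine systems and Section 6 contains examples.

\section{Preliminaries}

\subsection{Normals and the operators $G_k$}

Let $\BB_k$ be the finite set of formal iterated brackets of length at most $k$ in $m$ letters, the letters having length one. Let $\LL_k$ be the real linear span of the fields $\sigma_\beta$, $\beta\in\BB_k$, and $\LL_k(y)$ the space of their values at $y$. We always put
$$h=\lfloor k/2\rfloor,$$
so that $\LL_h$ consists of the fields $Y_a=\sum_{\beta\in\BB_h}a_\beta\sigma_\beta$, and $[\LL_h,\LL_h]\subset\LL_k$. We agree that $\LL_0=\{0\}$.

A function $\phi$ of class $C^2$ near $y\in\TT$ is a \emph{test function} at $y$ if $|\nabla\phi(y)|=1$ and $\phi\leq\phi(y)$ on $\TT$ near $y$. Then $y\in\partial\TT$, and we call $(p,X)=(\nabla\phi(y),D^2\phi(y))$ a \emph{second order normal} at $y$. The vectors $p$ obtained in this way are the unit proximal normals. Condition $(P_k)$ says that the indicator function of $\R^n\setminus\TT$ is a viscosity supersolution of
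$$G_k\big(x,\nabla u/|\nabla u|,D^2u/|\nabla u|\big)=c,$$
with no requirement where the gradient of the test function vanishes. We may and will assume $c\leq1$.

\begin{lem}\label{lembasic}
(i) $G_k$ is continuous, nonnegative, and nonincreasing with respect to the restriction of the form $X$ to $p^\perp$.

\noindent(ii) If $\sigma$ satisfies $(P_k)$ with constant $c$, then every smooth $\tilde\sigma$ with $\|\tilde\sigma-\sigma\|_{k-1}$ small enough satisfies $(P_k)$ with constant $c/2$.

\noindent(iii) If $p\perp\LL_k(y)$, there is a quadratic form $b=b_{y,p}$ on $\LL_h(y)$ such that
\begin{equation}\label{eqb}
p\cdot DZ\,Z(y)=b(Z(y))\qquad\mbox{for all }Z\in\LL_h.
\end{equation}
\end{lem}
\begin{proof}
The inner maximum in (\ref{eqG}) is nonnegative. Hence the minimum is attained, in a locally bounded set of matrices, and (i) follows. If a tilde marks the objects built from $\tilde\sigma$, then
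$$|\tilde G_k-G_k|\leq\max_{\beta\in\BB_k}|\tilde\sigma_\beta-\sigma_\beta|+|\tilde Y-Y|+\max_{|a|\leq1}|D\tilde Y_a\,\tilde Y_a-DY_a\,Y_a|.$$
The right hand side does not contain $X$ and involves derivatives of order at most $k-1$. This gives (ii). For (iii), let $Z,W\in\LL_h$ with $W(y)=0$. Replacing $Z$ by $Z+W$ changes the left hand side of (\ref{eqb}) by $p\cdot DW\,Z(y)=p\cdot[Z,W](y)=0$.
\end{proof}

The minimization over $V$ is there to ensure (ii), since the matrices $X$ may be unbounded from above on a nonsmooth target, see Example \ref{exrelax}. It plays no role for a smooth boundary.

\begin{prop}\label{propsmooth}
Let $\TT=\{u\leq0\}$, with $u\in C^2$ and $\nabla u\neq0$ where $u=0$. Then $(P_k)$ holds if and only if, at every $y\in\partial\TT$, either $Zu(y)\neq0$ for some $Z\in\LL_k$, or $Z^2u(y)<0$ for some $Z\in\LL_h$.
\end{prop}
\begin{proof}
The pair $(p,X_u)=(\nabla u(y),D^2u(y))/|\nabla u(y)|$ is a second order normal at $y$. Any other one has the form $(p,X)$ with $X\leq X_u$ on $p^\perp$. By Lemma \ref{lembasic}(i) and compactness, $(P_k)$ fails exactly when $G_k(y,p,X_u)=0$ at some $y$. This means that $p\perp\LL_k(y)$, that $V=Y(y)$, and that $Y_a^2u(y)=D^2u\,Y_a\cdot Y_a+\nabla u\cdot DY_a\,Y_a\geq0$ for all $a$.
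\end{proof}

\subsection{Approximate orbits}

Let $\gl$ be the free nilpotent Lie algebra of step $k$ with generators $e_1,\dots,e_m$, endowed with a fixed Euclidean norm. It is a group under the Baker--Campbell--Hausdorff product $g*\xi=g+\xi+\frac12[g,\xi]+\cdots$. The dilations $\delta_t$, which multiply terms of degree $j$ by $t^j$, are automorphisms for $t>0$. As a vector space, $\gl$ is the space of Lie polynomials of degree at most $k$. Substituting $\sigma_i$ for $e_i$ therefore defines a linear map $\xi\mapsto\sigma_\xi$, which agrees with the notation $\sigma_\beta$.

Let $t\in(0,1]$ and $M>0$. A smooth map $\EE$ from a neighborhood of $\{g\in\gl:|g|\leq1\}$ to $\R^n$ is an \emph{approximate orbit of scale $t$ and constant $M$} if, for all $|g|\leq1$, the first and second derivatives at $\xi=0$ of
\begin{equation}\label{eqorbit}
\xi\mapsto\EE(g*\xi)-\exp(\sigma_{\delta_t\xi})\,\EE(g)
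\end{equation}
are bounded by $Mt^{k+1}$.

\begin{lem}\label{lemorbit}
There are constants $C$, depending only on $m,k$, and $M$, depending also on $\sigma$, with the following property. For all $x_0\in\R^n$ and $t\in(0,1]$ there is an approximate orbit $\EE$ of scale $t$ and constant $M$ such that $|\EE(0)-x_0|\leq Mt^{k+1}$. Moreover each point $\EE(g)$, $|g|\leq1$, is reached from $x_0$ in time at most $Ct$ by concatenating at most $N=2\dim\gl$ integral curves of the fields $\pm\sigma_i$.
\end{lem}
\begin{proof}
The $e_i$ generate $\gl$. By the standard proof of the theorems of Chow and Krener \cite[Chapters 5 and 8]{as}, there are indices $i_1,\dots,i_D$, $D=\dim\gl$, such that $s\mapsto s_1e_{i_1}*\cdots*s_De_{i_D}$ has rank $D$ at some point $\bar s$. Multiplying on the right by the $D$ fixed factors that form the inverse of its value at $\bar s$, we get a local diffeomorphism onto a neighborhood of $0$. We invert it and apply a large dilation. This gives smooth functions $s_1,\dots,s_N$ on $\{|g|<2\}$ with
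$$g=s_1(g)e_{i_1}*\cdots*s_N(g)e_{i_N}.$$
Define
$$\EE(g)=\exp(ts_N(g)\sigma_{i_N})\circ\cdots\circ\exp(ts_1(g)\sigma_{i_1})(x_0).$$
The last assertion is clear. By the Baker--Campbell--Hausdorff formula (see \cite[Appendix]{nsw}), the Taylor polynomial of degree $k$ at $t=0$ of $\exp(\sigma_{\delta_t\xi_l})\circ\cdots\circ\exp(\sigma_{\delta_t\xi_1})(x_0)$ depends only on $x_0$ and on the product $\xi_1*\cdots*\xi_l$. Hence $\EE(0)-x_0$ and the difference in (\ref{eqorbit}) are smooth functions of $(t,g,\xi)$ whose $t$-derivatives of order at most $k$ vanish at $t=0$. The same is then true of their $\xi$-derivatives. Taylor's formula gives the bounds, uniformly in $x_0$ because the derivatives of $\sigma$ are bounded.
\end{proof}

\section{Sufficient conditions of any order}

\begin{thm}\label{thmsuff}
Let $\sigma$ be smooth, let $\TT$ be closed with compact boundary, and assume $(P_k)$ with constant $c\in(0,1]$. Then there is $\delta>0$ such that every $x$ with $d(x)\leq\delta$ can be steered to $\TT$ in time at most
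$$C\,(d(x)/c)^{1/k}$$
by a piecewise constant control with fewer than $N$ switches. The constants $C$ and $N$ depend only on $m$ and $k$.
\end{thm}

The proof rests on the next statement, which says that an approximate orbit cannot pass very close to the target without meeting it. If it did, we could inflate it until it touches the target, and the inflated set would provide a test function violating $(P_k)$.

\begin{prop}\label{prophit}
There is $\eps_0\in(0,1]$, depending only on $m,k$, such that the following holds. Assume $(P_k)$ with constant $c\in(0,1]$ and let $M>0$. If $t$ is small enough, in terms of $\sigma,k,c,M$, then every approximate orbit $\EE$ of scale $t$ and constant $M$ with
$$d(\EE(0))\leq\eps_0c\,t^k$$
satisfies $\EE(g)\in\TT$ for some $|g|\leq1$.
\end{prop}
\begin{proof}
Put $\eps=\eps_0c$ and $\rho=\eps t^k$. Below, $C_0$ and $C_1\geq1$ depend only on $m,k$, while the constants in $O(\cdot)$ may also depend on $\sigma$ and $M$.

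Let $\bar g$ minimize $d(\EE(g))+\rho|g|^2$ on $\{|g|\leq1\}$, and let $\bar x=\EE(\bar g)$. The minimum is at most $\rho$. Suppose that $\bar x\notin\TT$. Then $|\bar g|<1$ and $0<d(\bar x)\leq\rho$. Choose a point $y\in\TT$ nearest to $\bar x$ and put $p=(\bar x-y)/|\bar x-y|$. The function
$$\Phi(x,\xi)=|\EE(\bar g*\xi)-x|+\rho\,|\bar g*\xi|^2$$
is smooth near $(y,0)$, and its restriction to $\TT\times\gl$ has a local minimum there.

\smallskip
1. \emph{First order terms.} We have $\partial_\xi\Phi(y,0)=0$. In the direction $\beta\in\BB_k$ this gives, by (\ref{eqorbit}),
$$t^{|\beta|}|p\cdot\sigma_\beta(\bar x)|\leq C_0\rho+O(t^{k+1}).$$
Since $|\bar x-y|\leq t^k$, we obtain
\begin{equation}\label{eqfirst}
|p\cdot\sigma_\beta(y)|\leq(C_0\eps+O(t))\,t^{k-|\beta|},\qquad\beta\in\BB_k.
\end{equation}
If $k=1$ we take the test function $\phi=-\Phi(\cdot,0)$ and go to step 4.

\smallskip
2. \emph{The test function.} For $k\geq2$ let
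$$\xi(a)=\sum_{\beta\in\BB_h}t^{k/2-|\beta|}a_\beta\,\beta,\qquad e(a)=\EE(\bar g*\xi(a)).$$
The linear map $a\mapsto\xi(a)$ is bounded independently of $t$, and $\sigma_{\delta_t\xi(a)}=t^{k/2}Y_a$. By (\ref{eqorbit}), for $|a|\leq1$,
\begin{equation}\label{eqe}
De(0)a=t^{k/2}\big(Y_a(y)+O(t)\big),\qquad D^2e(0)(a,a)=t^k\big(DY_a\,Y_a(y)+O(t)\big).
\end{equation}
Define $V=t^{-k/2}\Pi_pDe(0)$. Its columns are orthogonal to $p$. As $k-h\geq1$, (\ref{eqfirst}) gives $p\cdot Y_a(y)=O(t)$, and so
\begin{equation}\label{eqV}
|V-Y(y)|=O(t).
\end{equation}
Now set
$$\phi(x)=-\Phi\big(x,\xi(t^{-k/2}V^+(x-y))\big).$$
This function is smooth near $y$, and its restriction to $\TT$ has a local maximum at $y$. Since $\partial_\xi\Phi(y,0)=0$, we have $\nabla\phi(y)=p$. Thus $\phi$ is a test function. Let $X=D^2\phi(y)$. We have no bound on $V^+$ or on $X$, and none will be needed.

\smallskip
3. \emph{Second order terms.} Given $|a|\leq1$, split it orthogonally as $a=a'+a''$, where $a'=V^+Va$ and $Va''=0$. Along the line $x(s)=y+st^{k/2}Va$ we have
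$$-\phi(x(s))=|w(s)|+\rho\,|\bar g*\xi(sa')|^2,\qquad w(s)=e(sa')-x(s).$$
Here $w(0)$ is a positive multiple of $p$, and $w'(0)=(I-\Pi_p)De(0)a'$ is parallel to $p$. Therefore the second derivative of $|w|$ at $0$ equals $p\cdot w''(0)$, however small $|w(0)|$ is. Dividing by $t^k$ and using (\ref{eqe}), we find
\begin{equation}\label{eqsecond}
-XVa\cdot Va-p\cdot DY_{a'}\,Y_{a'}(y)\leq C_0\eps+O(t).
\end{equation}
By (\ref{eqV}) we have $Y_{a''}(y)=O(t)$, whence
$$DY_a\,Y_a(y)=DY_{a'}\,Y_{a'}(y)+[Y_{a'},Y_{a''}](y)+O(t).$$
The bracket is a combination, with bounded coefficients, of fields $\sigma_\beta$ with $|\beta|\leq2h\leq k$. Its product with $p$ is controlled by (\ref{eqfirst}). So (\ref{eqsecond}) also holds with $a$ in place of $a'$, after enlarging $C_0$.

\smallskip
4. \emph{Conclusion.} Adding up these estimates, we get $G_k(y,p,D^2\phi(y))\leq C_1\eps+O(t)$. With $\eps_0=1/(2C_1)$ and $t$ small this is less than $c$, contrary to $(P_k)$. Hence $\bar x\in\TT$.
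\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsuff}]
Given $x\notin\TT$, define $t$ by $d(x)=\frac12\eps_0ct^k$, and take the approximate orbit of Lemma \ref{lemorbit} with $x_0=x$. If $d(x)$ is small, then $d(\EE(0))\leq d(x)+Mt^{k+1}\leq\eps_0ct^k$. By Proposition \ref{prophit} some $\EE(g)$ lies in $\TT$. It is reached in time at most $Ct$ with at most $N$ arcs.
\end{proof}

Together with Lemma \ref{lembasic}(ii), the theorem gives stability at once.

\begin{cor}\label{corstable}
Under the assumptions of Theorem \ref{thmsuff}, the target is $C^{k-1}$-stably attainable. All smooth systems in a $C^{k-1}$ neighborhood of $\sigma$ satisfy (\ref{eqholder}) with the same constant $C$, in a neighborhood of $\TT$ which may depend on the system.
\end{cor}

\begin{rem}\label{remlocal}
The proof only uses normals at points within distance $O(t)$ of the initial point. So if $(P_k)$ holds near one boundary point, the conclusions hold near that point.
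\end{rem}

\section{Necessary conditions and stable attainability}

We come to the main results.

\begin{thm}\label{thmC1}
Let $\sigma$ be smooth and let $\TT$ be closed with compact boundary. The following are equivalent for system (\ref{eqsys}).

\noindent(i) The target is $C^1$-stably attainable.

\noindent(ii) Condition $(P_2)$ holds.

\noindent(iii) There are $C,\eta>0$ such that, for every smooth $\tilde\sigma$ with $\|\tilde\sigma-\sigma\|_1<\eta$, the minimum time function of $\tilde\sigma$ is at most $Cd^{1/2}$ in some neighborhood of $\TT$.
\end{thm}

For the second theorem we need the derived systems. Let $\DD_0=\BB_1$ and $\DD_{i+1}=\DD_i\cup\{[\beta,\gamma]:\beta,\gamma\in\DD_i\}$. The $i$-th \emph{derived system} $\sigma^{(i)}$ has the columns $\sigma_\beta$, $\beta\in\DD_i$. These brackets have length up to $2^i$, but they only involve derivatives of $\sigma$ of order at most $i$. This way of counting derivatives also appears in \cite{bfs,mr}.

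\begin{thm}\label{thmCr}
Let $\sigma$ be smooth, let $\TT$ be closed with compact boundary, and let $r\geq1$ be an integer.

\noindent(i) If $\TT$ is $C^r$-stably attainable, then $(P_k)$ and (\ref{eqholder}) hold with $k=(r+1)^{n-1}$. In particular $\TT$ is $C^r$-stably attainable for some $r$ if and only if $(P_k)$ holds for some $k$.

\noindent(ii) If $\sigma^{(r-1)}$ satisfies $(P_2)$, then $\TT$ is $C^r$-stably attainable for $\sigma$, and (\ref{eqholder}) holds with $k=2^r$.

\noindent(iii) Suppose that each of $\sigma^{(0)},\dots,\sigma^{(r-1)}$ has locally constant rank near $\partial\TT$. If $\TT$ is $C^r$-stably attainable for $\sigma$, then $\sigma^{(r-1)}$ satisfies $(P_2)$.
\end{thm}

When $(P_k)$ fails, we destroy attainability in two stages. We first move the target slightly, so that the failure occurs at a single normal and with a strict inequality. Then we modify the fields so that the trajectories from that point are confined to a manifold lying on the outer side of the test function.

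\subsection{Two reductions}

A test function $\phi$ at $y$ is \emph{$k$-blocking} for $\sigma$ if
\begin{equation}\label{eqblock}
\nabla\phi(y)\perp\LL_k(y),\qquad Z^2\phi(y)>0\quad\mbox{for all }Z\in\LL_h\mbox{ with }Z(y)\neq0.
\end{equation}
By (\ref{eqb}), the second request means that $D^2\phi(y)+b$ is positive definite on $\LL_h(y)$.

\begin{lem}\label{lemmove}
Suppose that $(P_k)$ fails. Then there are $y\in\partial\TT$ and diffeomorphisms $\Theta_j$ of $\R^n$, equal to the identity outside a fixed ball and converging to it in $C^\infty$, such that each set $\Theta_j^{-1}(\TT)$ has a test function at $y$ which is $k$-blocking for $\sigma$.
\end{lem}
\begin{proof}
There are test functions $\phi_j$ at points $y_j$, with second order normals $(p_j,X_j)$, such that $G_k(y_j,p_j,X_j)\to0$. Let $V_j$ be the corresponding minimizers in (\ref{eqG}). Along a subsequence $y_j\to y$ and $p_j\to p$. Then $p\perp\LL_k(y)$ and $V_j\to Y(y)$.

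Put $L=\LL_h(y)$. Choose a linear map $v\mapsto a(v)$ on $L$ with $Y(y)a(v)=v$, and let $A_jv=V_ja(v)$. The maps $A_j:L\to p_j^\perp$ converge to the inclusion. Since the inner maximum in (\ref{eqG}) tends to zero, there are positive $\eps_j\to0$ such that
\begin{equation}\label{eqlimit}
X_jA_jv\cdot A_jv+b(v)\geq-\eps_j|v|^2,\qquad v\in L.
\end{equation}
Let $R_j$ be the linear map that equals $A_j$ on $L$, equals $\Pi_{p_j}$ on $p^\perp\cap L^\perp$, and sends $p$ to $p_j$. Then $R_j\to I$ and ${}^tR_jp_j=p$. Near $y$ define
$$\Theta_j(x)=y_j+R_j(x-y)+\eps_j|x-y|^2p_j,$$
and join it to the identity with a fixed cutoff function. For large $j$ this is a diffeomorphism. The function $\phi_j\circ\Theta_j$ is a test function for $\Theta_j^{-1}(\TT)$ at $y$, with gradient $p$ and Hessian ${}^tR_jX_jR_j+2\eps_jI$. By (\ref{eqlimit}) it is $k$-blocking.
\end{proof}

\begin{lem}\label{lemtrap}
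Let $\phi$ be a test function at $y$ for a closed set $\TT'$. Let $\Lambda\subset\{\phi\geq\phi(y)\}$ be a smooth submanifold through $y$, of any dimension, such that
\begin{equation}\label{eqtangent}
\mathrm{dist}(\sigma_i(x),T_x\Lambda)=O(|x-y|^{r+1}),\qquad x\in\Lambda,\quad i=1,\dots,m.
\end{equation}
Then there are smooth systems, arbitrarily close to $\sigma$ in $C^r$, for which $\TT'$ is not STLA at $y$.
\end{lem}
\begin{proof}
Take local coordinates $x=(x',x'')$ centered at $y$ in which $\Lambda=\{x''=0\}$, and write $\sigma_i=(\sigma_i',\sigma_i'')$. Let $\zeta$ be a cutoff function equal to $1$ near the origin. Subtract $\zeta(x/\eta)\,(0,\sigma_i''(x',0))$ from $\sigma_i$. By (\ref{eqtangent}) this term has $C^r$ norm $O(\eta)$, and the new fields are tangent to $\Lambda$ near $y$.

Fix $\eta$ and return to the original coordinates. Let $p=\nabla\phi(y)$. For a given control, let $x^s_t$ be the trajectory of the new system starting at $y+sp$. For a short time, independent of the control, $x^0_t$ stays in $\Lambda$. By Gronwall's lemma $|x_t^s-x_t^0-sp|\leq(e^{Kt}-1)s$, where $K$ is a Lipschitz constant of the new system. As $\nabla\phi$ is continuous, there are $s_0,t_0>0$, independent of the control, such that
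$$\phi(x^s_t)\geq\phi(x^0_t)+s/2>\phi(y),\qquad0<s\leq s_0,\quad0\leq t\leq t_0.$$
If $s_0,t_0$ are small this implies $x_t^s\notin\TT'$. So the minimum time from $y+sp$ is at least $t_0$.
\end{proof}

\subsection{Construction of the confining manifold}

\begin{prop}\label{propdestroy}
Let $\phi$ be a test function at $y$ for a closed set $\TT'$, and let $r\geq1$. Assume one of the following.

\noindent(a) $r=1$ and $\phi$ is $2$-blocking for $\sigma$.

\noindent(b) $\phi$ is $2$-blocking for $\sigma^{(r-1)}$, and $\sigma^{(0)},\dots,\sigma^{(r-1)}$ have constant rank near $y$.

\noindent(c) $\phi$ is $k$-blocking for $\sigma$, with $k=(r+1)^{n-1}$.

\noindent Then there are smooth systems, arbitrarily close to $\sigma$ in $C^r$, for which $\TT'$ is not STLA at $y$.
\end{prop}
\begin{proof}
We may assume $y=0$ and $\phi(0)=0$. Put $p=\nabla\phi(0)$. In cases (a) and (b), choose $\eta>0$ so small that
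$$\psi_0(x)=p\cdot x+\tfrac12X_0x\cdot x,\qquad X_0=D^2\phi(0)-\eta I,$$
still satisfies the corresponding conditions (\ref{eqblock}). Any smooth $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=p$ and $D^2\psi(0)\leq X_0$ satisfies $\psi\leq\phi$ near $0$. Its zero set is then, near $0$, a hypersurface contained in $\{\phi\geq0\}$.

\smallskip
(a) Define $n\times m$ matrices $V$ and $B$, both with range in $p^\perp$, by
$$V=\sigma(0),\qquad Ba=\Pi_p\big(X_0Va+{}^tD(\sigma a)(0)\,p\big).$$
Thus $Ba$ is the tangential gradient at $0$ of $\sigma a\cdot\nabla\psi_0$. The matrix $S={}^tVB$ has entries $\sigma_i\sigma_j\psi_0(0)$. By (\ref{eqblock}) it is symmetric and positive semidefinite.

We would like to write $B=QV$ with $Q$ symmetric and $Q\geq0$. This may be impossible if $V$ has a kernel, so we first perturb $V$, as in the Yosida approximation of a monotone operator. For $\eps>0$ let
$$\sigma^\eps(x)a=\sigma(x)a+\eps\zeta(x)\big(Ba-(X_0Ba\cdot x)\,p\big),$$
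where $\zeta$ is a fixed cutoff function equal to $1$ near $0$. Then $\sigma^\eps(0)=V_\eps:=V+\eps B$, and the tangential gradient at $0$ of $\sigma^\eps a\cdot\nabla\psi_0$ is still $Ba$. The matrix
$$S_\eps={}^tV_\eps B=S+\eps\,{}^tBB$$
is symmetric and positive semidefinite, and $\ker S_\eps\subset\ker B$. Hence $Q=BS_\eps^+\,{}^tB\geq0$ satisfies
$$QV_\eps=BS_\eps^+S_\eps=B.$$
Let $\psi=\psi_0-\frac12Qx\cdot x$. Each function $\sigma^\eps a\cdot\nabla\psi$ vanishes at $0$, and its tangential gradient there is $Ba-QV_\eps a=0$. It is therefore $O(|x|^2)$ on $\Lambda=\{\psi=0\}$. Lemma \ref{lemtrap} applies to $\sigma^\eps$ with $r=1$, and $\eps$ is arbitrarily small.

\smallskip
(b) We construct polynomials $\psi_1,\dots,\psi_r$, with $\psi_i(0)=0$, $\nabla\psi_i(0)=p$ and $D^2\psi_i(0)\leq X_0$, such that
\begin{equation}\label{eqinduction}
Z\psi_i=O(|x|^{i+1})\qquad\mbox{for every column $Z$ of }\sigma^{(r-i)}.
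\end{equation}
By the rank assumption it is enough to check (\ref{eqinduction}) for a maximal set of columns that are independent at $0$. Indeed, near $0$ the other columns are combinations of these with smooth coefficients.

For $i=1$, let $Z_1,\dots,Z_q$ be such columns of $\sigma^{(r-1)}$. Let $V$ and $B$ have the columns $Z_\mu(0)$ and $\nabla(Z_\mu\psi_0)(0)$, respectively. By (\ref{eqblock}), $S={}^tVB$ is symmetric and positive definite. Then $Q=BS^{-1}\,{}^tB\geq0$ satisfies $QV=B$, and $\psi_1=\psi_0-\frac12Qx\cdot x$ has the required properties.

Suppose that $\psi_i$ has been found, with $i<r$. Let now $Z_1,\dots,Z_q$ be a maximal set of columns of $\sigma^{(r-i-1)}$ with independent values $v_\mu=Z_\mu(0)$. These fields and their mutual brackets are columns of $\sigma^{(r-i)}$. So $Z_\mu\psi_i=\gamma_\mu+O(|x|^{i+2})$, with $\gamma_\mu$ a homogeneous polynomial of degree $i+1$, and
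$$\partial_{v_\mu}\gamma_\nu-\partial_{v_\nu}\gamma_\mu=[Z_\mu,Z_\nu]\psi_i+O(|x|^{i+1})=O(|x|^{i+1}).$$
The left hand side is homogeneous of degree $i$, hence it vanishes. Apply the Poincar\'e lemma in the directions $v_1,\dots,v_q$, treating complementary linear coordinates as parameters. We get a homogeneous polynomial $\gamma$ of degree $i+2\geq3$ with $\partial_{v_\mu}\gamma=\gamma_\mu$ for all $\mu$. Then $\psi_{i+1}=\psi_i-\gamma$ satisfies (\ref{eqinduction}).

For $i=r$ we obtain (\ref{eqtangent}) on $\Lambda=\{\psi_r=0\}$, and Lemma \ref{lemtrap} applies.

\smallskip
(c) If $\sigma(0)=0$ we take $\Lambda=\{0\}$. Otherwise the $n$ nested spaces $\LL_{(r+1)^i}(0)$, $0\leq i\leq n-1$, are nonzero and contained in $p^\perp$. Two consecutive ones must coincide. So there is an integer $l\leq k/(r+1)\leq k/2$ with
$$L:=\LL_l(0)=\LL_{(r+1)l}(0).$$
Choose $Z_1,\dots,Z_q\in\LL_l$ whose values at $0$ form a basis of $L$. Put $Z_z=\sum_\mu z_\mu Z_\mu$ and $\lambda(z)=\exp(Z_z)(0)$. For small $z$ this parametrizes a submanifold $\Lambda$. Since $l\leq h$, (\ref{eqblock}) gives
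$$\phi(\lambda(z))=\tfrac12Z_z^2\phi(0)+o(|z|^2)\geq0\qquad\mbox{for small }z.$$

It remains to check (\ref{eqtangent}). For $W\in\LL_l$ and $s\in[0,1]$, the pullback of $W$ by the flow satisfies
$$(\exp(sZ_z)^*W)(0)=\sum_{j=0}^r\frac{s^j}{j!}(\mathrm{ad}\,Z_z)^jW(0)+O(|z|^{r+1}),$$
and the sum belongs to $\LL_{(r+1)l}(0)=L$. If $\Gamma_z$ is the differential of $\exp(Z_z)$ at $0$, then
$$\Gamma_z^{-1}\sigma_i(\lambda(z))=(\exp(Z_z)^*\sigma_i)(0),\qquad
\Gamma_z^{-1}\partial_{z_\mu}\lambda(z)=\int_0^1(\exp(sZ_z)^*Z_\mu)(0)\,ds,$$
the second formula being variation of constants. All these vectors are thus within $O(|z|^{r+1})$ of $L$. The projections onto $L$ of the vectors of the second family converge to a basis of $L$ as $z\to0$. Hence $\sigma_i(\lambda(z))$ is a combination of the $\partial_{z_\mu}\lambda(z)$ up to an error $O(|z|^{r+1})$, and Lemma \ref{lemtrap} applies.
\end{proof}

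\begin{proof}[Proof of Theorem \ref{thmC1}]
Corollary \ref{corstable} shows that (ii) implies (iii), and (iii) obviously implies (i). Suppose that (ii) fails, and take $y$ and $\Theta_j$ from Lemma \ref{lemmove}. By Proposition \ref{propdestroy}(a) there are smooth systems $\sigma^j$, with $\|\sigma^j-\sigma\|_1<1/j$, for which $\Theta_j^{-1}(\TT)$ is not STLA at $y$. The systems $(D\Theta_j\,\sigma^j)\circ\Theta_j^{-1}$ converge to $\sigma$ in $C^1$, and for them $\TT$ is not STLA at $\Theta_j(y)$. So (i) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCr}]
The previous argument, in the $C^r$ norm and with Proposition \ref{propdestroy}(c), shows that $C^r$-stable attainability implies $(P_k)$ for $k=(r+1)^{n-1}$. The rest of (i) follows from Theorem \ref{thmsuff} and Corollary \ref{corstable}. The same argument proves (iii), if we apply Lemma \ref{lemmove} to $\sigma^{(r-1)}$ with $k=2$ and then use Proposition \ref{propdestroy}(b).

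For (ii), note that $\DD_r\subset\BB_{2^r}$ and $\DD_{r-1}\subset\BB_{2^{r-1}}$. Restricting $V$ and $a$ in (\ref{eqG}) to the indices in $\DD_{r-1}$, we see that the operator $G_2$ of $\sigma^{(r-1)}$ is not larger than the operator $G_{2^r}$ of $\sigma$. If $\tilde\sigma$ is close to $\sigma$ in $C^r$, then $\tilde\sigma^{(r-1)}$ is close to $\sigma^{(r-1)}$ in $C^1$, and it satisfies $(P_2)$ by Lemma \ref{lembasic}(ii). Hence $\tilde\sigma$ satisfies $(P_{2^r})$ and Theorem \ref{thmsuff} applies to it.
\end{proof}

\subsection{Targets of higher codimension}

For a submanifold, $(P_k)$ becomes a count of eigenvalues. The count is the one in the second order open mapping theorem of \cite[Chapter 20]{as}. By Theorem \ref{thmC1}, for $k=2$ it is necessary and sufficient for $C^1$-stable attainability.

\begin{prop}\label{propmanifold}
Let $\TT$ be a compact $C^2$ submanifold without boundary, with second fundamental form $\II$. Then $(P_k)$ holds if and only if, for every $y\in\TT$ and every unit vector $p$ orthogonal to $T_y\TT+\LL_k(y)$, the quadratic form
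$$q(v)=b_{y,p}(v)-p\cdot\II(v,v),\qquad v\in T_y\TT\cap\LL_h(y),$$
has at least $\nu=n-\dim(T_y\TT+\LL_h(y))$ negative eigenvalues. In particular, a point $\{y\}$ satisfies $(P_k)$ if and only if $\LL_k(y)=\R^n$.
\end{prop}
\begin{proof}
Write $W=T_y\TT$ and $L=\LL_h(y)$. A second order normal $(p,X)$ at $y$ satisfies $p\perp W$ and $X\leq-p\cdot\II$ on $W$. Conversely these conditions, with strict inequality, make $(p,X)$ a second order normal.

If $(P_k)$ fails, take the sequences in the proof of Lemma \ref{lemmove}. Both $A_jL$ and $T_{y_j}\TT$ lie in $p_j^\perp$, so their intersection has dimension at least $\dim(L\cap W)-\nu+1$. Along a subsequence these intersections converge to a subspace of $L\cap W$, on which $q\geq0$ by (\ref{eqlimit}). Thus $q$ has at most $\nu-1$ negative eigenvalues.

Conversely, suppose that for some $y,p$ as in the statement $q\geq0$ on a subspace $W_0$ of codimension at most $\nu-1$ in $L\cap W$. The space $p^\perp\cap(L+W)^\perp$ has dimension $\nu-1$. So there is a linear map $J$ from $L$ into it with $\ker J\cap W=W_0$. For $\eps>0$ let $Av=v+\eps Jv$; then $Av\in W$ exactly when $v\in W_0$. With $P$ the orthogonal projection onto $W$, the formula
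$$Xv\cdot v=-p\cdot\II(Pv,Pv)-\eps|Pv|^2+K|v-Pv|^2$$
defines a second order normal $(p,X)$ for every $K$. Consider the form $XAv\cdot Av+b(v)+2\eps|v|^2$ on $L$. The coefficient of $K$ is nonnegative and vanishes only on $W_0$, where the form is positive definite. Hence the form is nonnegative for large $K$. The choice $V=AY(y)$ gives $G_k(y,p,X)=O(\eps)$, so $(P_k)$ fails.
\end{proof}

\section{Nonlinear affine systems}

In this section $T$ is the minimum time function of
\begin{equation}\label{eqaffine}
\dot x_t=\sigma_0(x_t)+\sigma(x_t)a_t,\qquad|a_t|\leq1,
\end{equation}
and $\hat\sigma=(\sigma_0,\sigma_1,\dots,\sigma_m)$.

\begin{thm}\label{thmaffine}
Let $\hat\sigma$ be smooth and let $\TT$ be closed with compact boundary. Suppose that $\hat\sigma$ satisfies $(P_2)$ and that, for some $\theta\in[0,1)$,
\begin{equation}\label{eqviable}
p\cdot\sigma_0(y)\leq\theta\,|{}^t\sigma(y)p|\qquad\mbox{for all $y\in\partial\TT$ and all proximal normals $p$ at $y$.}
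\end{equation}
Then $T\leq Cd^{1/2}$ in a neighborhood of $\TT$, for some constant $C$.
\end{thm}

Let now $\gl$ be the free nilpotent algebra of step two on $e_0,\dots,e_m$, and identify $\R^m$ with the span of $e_1,\dots,e_m$. The \emph{signature} of a control $a$ on $[0,\ell]$ is
$$\sg(a)=z(\ell)+\frac12\int_0^\ell[z,\dot z]\,ds\in\gl,\qquad z(s)=se_0+\int_0^sa.$$
Concatenation of controls corresponds to the product $*$, and rescaling of time to the dilations. Let $F_\tau(a)$ be the point reached from $x_0$ at time $\tau\ell$ with the control $a(\cdot/\tau)$. Expanding the trajectory, one sees that $F_\tau(a)$ and $\exp(\hat\sigma_{\delta_\tau\sg(a)})(x_0)$ have the same Taylor polynomial of degree two in $\tau$.

\begin{lem}\label{lemsignature}
Let $a$ be a control on $[0,1]$ with $|a|\leq\theta<1$. There are a neighborhood $U$ of $\sg(a)$ and controls $a^g$, $g\in U$, of duration at most $2$, such that $|a^g|\leq1$ and $\sg(a^g)=g$. Moreover $F_\tau(a^g)$ is smooth in $(\tau,g)$, and its derivatives are locally bounded, uniformly in $x_0$.
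\end{lem}
\begin{proof}
Suppose first that $a\equiv\bar a$, so that $\sg(a)=\bar e:=e_0+\bar a$. Fix distinct integers $N_{ij}\geq2$, for $1\leq i<j\leq m$, and a small $\eta>0$. Consider the controls $\bar a+\dot w$, where
$$w(s)=\mu s+\nu(1-\cos2\pi s)+\eta\sum_{i<j}\Big(\sin(2\pi N_{ij}s)\,e_i+\kappa_{ij}\big(\cos(2\pi N_{ij}s)-\cos2\pi s\big)e_j\Big).$$
They are admissible for small $\mu,\nu\in\R^m$ and small $\kappa_{ij}$. The first layer of the signature is $\bar e+\mu$. For $\mu=0$ the whole signature is
$$\bar e-[\bar e,\nu]-\pi\eta^2\sum_{i<j}N_{ij}\kappa_{ij}[e_i,e_j].$$
We also rescale time by a factor close to $1$, which moves the $e_0$ component. The Jacobian of the signature with respect to all these parameters is block triangular and invertible. The inverse function theorem gives the conclusion on a neighborhood $U_0$ of $\bar e$.

In general let $s_0\in(0,1)$ be a Lebesgue point of $a$, and $\bar a=a(s_0)$. Splitting $[0,1]$ at $s_0$ and $s_0+\lambda$, we write $\sg(a)=g_1*\delta_\lambda g_\lambda*g_2$, where $g_\lambda\to\bar e$ as $\lambda\to0$. Fix a small $\lambda$ with $g_\lambda\in U_0$, and replace the middle piece of $a$ by the controls above, rescaled by $\lambda$. This proves the lemma, because $g\mapsto g_1*\delta_\lambda g*g_2$ is a diffeomorphism.
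\end{proof}

\begin{proof}[Proof of Theorem \ref{thmaffine}]
The set $\mathcal K$ of signatures of controls on $[0,1]$ with $|a|\leq\theta$ is compact, by weak compactness of the controls. Cover it with finitely many open sets, each relatively compact in a neighborhood given by Lemma \ref{lemsignature}. There is $\eta\in(0,1]$ such that, for each $g_0\in\mathcal K$, the set $\{g_0*\delta_\eta g:|g|\leq1\}$ lies in one of them.

Let $x_0\notin\TT$ and let $y_0\in\TT$ be a nearest point. Condition (\ref{eqviable}) is the proximal criterion for weak invariance of $\TT$ with controls $|a|\leq\theta$, see \cite[Chapter 4, Theorem 2.10]{clsw}. So some control with $|a|\leq\theta$ keeps the trajectory from $y_0$ in $\TT$. The trajectory from $x_0$ with the same control satisfies $d(x_\tau)\leq2d(x_0)$ for small $\tau$. Let $g_0\in\mathcal K$ be the signature of $a(\tau\,\cdot)$ on $[0,1]$, and define
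$$\EE(g)=F_\tau\big(a^{g_0*\delta_\eta g}\big),$$
using a family of the finite cover that is defined at all these signatures.

Comparing Taylor polynomials in $\tau$, as in Lemma \ref{lemorbit}, we see that $\EE$ is an approximate orbit for $\hat\sigma$, with $k=2$ and scale $\eta\tau$. Its constant is independent of $x_0$ and $\tau$. In the same way $\EE(0)=x_\tau+O(\tau^3)$. Choose $\tau$ by $4d(x_0)=\eps_0c(\eta\tau)^2$. If $d(x_0)$ is small, then $d(\EE(0))\leq\eps_0c(\eta\tau)^2$. Proposition \ref{prophit} gives a point $\EE(g)\in\TT$, and so $T(x_0)\leq2\tau$.
\end{proof}

\begin{rem}\label{remdrift}
Suppose that $p\cdot\sigma_0(y)-|{}^t\sigma(y)p|>-\eta$ for the gradient $p$ of a test function $\phi$ at $y$. If we add $\eta p$ to the drift, then $\phi$ increases along all trajectories near $y$, and the target is not STLA there. Hence attainability that survives all small perturbations of the drift implies the Petrov condition. For this reason Theorem \ref{thmaffine} has no converse of the same form as Theorem \ref{thmC1}.
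\end{rem}

\section{Examples}

Unbounded fields are understood to be cut off far from $\partial\TT$. Examples \ref{exrough}, \ref{exrelax} and \ref{exnolocal} are local, see Remark \ref{remlocal}.

\begin{exa}\label{exsharp}(Sharpness of the exponents.)
Let $K=2^r$. On the space of upper triangular matrices $x$ of order $K+1$ with unit diagonal, take $\sigma_i(x)=xE_{i,i+1}$, $i=1,\dots,K$, where the $E_{ij}$ are the elementary matrices. Let $\TT=\{I\}$. The columns of $\sigma^{(l)}$ span the same space as the fields $xE_{ij}$ with $1\leq j-i\leq2^l$. So all ranks are constant and $\sigma^{(r)}$ has full rank. By Proposition \ref{propmanifold} and Theorem \ref{thmCr}(ii), the target is $C^r$-stably attainable. By induction on $j-i$, a point that can be steered to $I$ in time $t$ satisfies $|x_{ij}|\leq t^{j-i}$. Hence $T(I+sE_{1,K+1})\geq|s|^{1/K}$, and the exponent $2^{-r}$ cannot be improved.

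In the plane, the fields $(1,0)$ and $(0,x_1^r)$ with $\TT=\{0\}$ satisfy $(P_{r+1})$, and $T(0,s)\geq|s|^{1/(r+1)}$. So Theorem \ref{thmCr}(i) is sharp for $n=2$. We do not know the best exponent for $n\geq3$ and $r\geq2$ when the ranks vary.
\end{exa}

\begin{exa}(Curvature along a bracket.)
In $\R^4$ take $\sigma_1=(1,0,0,0)$, $\sigma_2=(0,1,x_1,0)$ and $\TT=\{u\leq0\}$, where
$$u=1-\Big(\sqrt{x_1^2+x_2^2+x_4^2}-2\Big)^2-x_3^2.$$
The fields $\sigma_1$, $\sigma_2$ and $Z=[\sigma_1,\sigma_2]=(0,0,1,0)$ are all tangent to the boundary exactly at $(0,0,0,\pm1)$ and $(0,0,0,\pm3)$. No bracket of any length is transversal at these points, but $Z^2u=-2$. Hence $\sigma^{(1)}$ satisfies $(P_2)$, the target is $C^2$-stably attainable, and $T\leq Cd^{1/4}$. At $(0,0,0,\pm1)$ the matrix $(\sigma_i\sigma_ju)$ equals $2I$, so the target is not $C^1$-stably attainable.
\end{exa}

\begin{exa}\label{exrough}(A rough boundary.)
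Let $\sigma_1,\dots,\sigma_{n-1}$ be the first $n-1$ coordinate fields and $\TT=\{x_n\leq w(x')\}$, where $w$ is only Lipschitz continuous and $\Delta w\geq1$ in the sense of distributions. For a second order normal $(p,X)$, the component $p_n$ is bounded below by a positive constant. The level set of the test function is the graph of a $C^2$ function touching $w$ from above, whose Laplacian is at least $1$ at the contact point. So $Xv\cdot v\leq-c'$ for some unit vector $v\perp p$, with $c'>0$ depending only on $n$ and the Lipschitz constant. If $|V-\sigma|\leq1/2$, then $v=Va$ with $|a|\leq2$. Thus $(P_2)$ holds, and $T\leq Cd^{1/2}$ for all smooth systems that are $C^1$ close to $\sigma$. No interior or exterior ball condition has been used.
\end{exa}

\begin{exa}\label{exrelax}(The minimum over $V$ cannot be dropped.)
In $\R^3$ take the single field $\sigma=(1,0,0)$ and $\TT=\{u\leq0\}$, with $u=x_3-x_1^2+|x_2|^{3/2}$. Let $(p,X)$ be a second order normal at a point near the origin, and $v=\Pi_p\sigma$. Then $v_2^2=p_1^2p_2^2\leq\frac94|x_2|$ and
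$$|\nabla u|\,Xv\cdot v\leq-2v_1^2+\tfrac34|x_2|^{-1/2}v_2^2\leq-1.$$
If $x_2=0$ the term with $v_2$ is to be omitted, since $v$ is then tangent to a parabola contained in the boundary. So the inequality in $(P_2)$ would hold if we fixed $V=\Pi_p\sigma$. However, along the integral curve of $(1,\eps,0)$ through $(0,0,s)$, $s>0$, we have $u=s-t^2+|\eps t|^{3/2}>0$ for $|t|\leq\eps^3$. Attainability is therefore not stable in any $C^r$.
\end{exa}

\begin{exa}\label{exnolocal}(Normals do not detect the estimate for a single system.)
In $\R^2$ take $\sigma=(1,0)$ and targets $\TT_w=\{x_2\leq w(x_1)\}$. Suppose that $|x-x_*|\leq w'(x)\leq3$ a.e.\ in $[-2,2]$, for some $x_*$. Then $w(x+t)-w(x)\geq t^2/4$ there. Hence $T\leq C_*d^{1/2}$ for $|x_1|\leq1$ and $d\leq\delta_*$, with absolute constants $C_*,\delta_*$.

Now let $w_0(x)=x$ for $x\geq0$ and $w_0(x)=-e^{1/x}$ for $x<0$. For this target $T(-s,0)=s$ and $d(-s,0)\leq e^{-1/s}$, so no H\"older estimate holds. There is no normal at the origin. Near any other $x_*\in[-1,1]$, the function $w_0$ coincides with a primitive $w$ of $\max\{w_0',|x-x_*|\}$, which is of the previous kind. So every normal of $\TT_{w_0}$ in the strip $|x_1|\leq1$ is also a normal, at the same point, of a target with $T\leq C_*d^{1/2}$. Any condition on individual normals that follows from this estimate is satisfied by $\TT_{w_0}$, and cannot be sufficient for H\"older continuity.
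\end{exa}

\begin{exa}(Double integrator.)
Let $\sigma_0=(x_2,0)$ and $\sigma_1=(0,1)$. Since $\sigma_1$ and $[\sigma_0,\sigma_1]$ span $\R^2$, the family $\hat\sigma$ satisfies $(P_2)$ for every target. By Theorem \ref{thmaffine}, every closed target with compact boundary that satisfies (\ref{eqviable}) has $T\leq Cd^{1/2}$. For a disc of radius $R$ centered at the origin, (\ref{eqviable}) holds if $R<1$. For $R>1$ the disc is not attainable, as observed in \cite{so}. So (\ref{eqviable}) cannot be omitted.
\end{exa}

\end{document}
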